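# Inference in Factor-Augmented Regression Models without Eigenvalue Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coefficient on an individual principal component factor is defined by a rotation that depends only on the signal. Existing inference on this coefficient assumes that the signal eigenvalues are separated, or that the rotation converges to a constant. We show that neither assumption is needed. A bias-free estimator, with one extra term in its standard error, has a standard normal t-ratio along every sequence of eigenvalue configurations, including near and exact ties. The same holds for the individual factors. The factors may have any strengths $N^{\alpha_k}$ with $\alpha_k>0$, and there is no upper limit on $T$. The rate of convergence adapts to the realized eigenvalue gaps, and in the Gaussian model the estimator attains a local minimax bound, constant included. At an exact tie the estimation error has a Student $t_2$ limit, and every interval of length $O(T^{-1/2})$ has worst-case coverage tending to zero. The main tool is a delta method that holds uniformly over semialgebraic families of functions, however singular, when the point of evaluation is random.

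**Keywords.** Factor model, Rotation uncertainty, Eigenvalue gap, Uniform inference, Weak factors.

## 1 Introduction

A common way to use a large panel in a time series regression is to summarize it by a few factors. The model is

$$y_{t+h}=\gamma^{*\prime}f_t^*+\beta'w_t+\epsilon_{t+h},\qquad x_t=B^*f_t^*+e_t,\qquad t=1,\dots,T, \tag{1}$$

where $f_t^*$ contains $r$ latent factors, $w_t$ contains $p$ observed regressors and $x_t$ contains $N$ predictors. Applied work replaces $f_t^*$ by principal components (PCs) and reports a t-ratio for each of them.

The theory of Bai and Ng (2006) and Gonçalves and Perron (2014, 2020) centers these t-ratios at a rotation of $\gamma^*$ that depends on the noise. Jiang, Uematsu and Yamagata (2025), henceforth JUY, argue for a different target. Let $H$ be the rotation that makes the true factors orthonormal in the sample and the true loadings orthogonal (Jiang, Uematsu and Yamagata, 2023). Their target is $\delta^0=(\gamma^{0\prime},\beta')'$ with $\gamma^0=H^{-1}\gamma^*$. For signal eigenvalues $\lambda_k\asymp N^{\alpha_k}$, they derive the limit law of least squares around $\delta^0$. They assume that $\alpha_r>1/2$, that $N^{1-\alpha_r}/\sqrt T\to0$, that $T$ is at most of order $N^{3\alpha_r-\alpha_1}$, and that $H$ converges to a constant.

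The last condition is in effect a separation condition on the eigenvalues. Such conditions go back to Bai (2003) and Bai and Ng (2013). Jiang and Yamagata (2026) give the most complete current account of inference on $\delta^0$, with analytical and bootstrap corrections for $\alpha_r>1/2$ and $T=O(N^{2\alpha_r})$. They find that close eigenvalues distort tests in simulations and matter in bond return regressions. They propose a diagnostic, but their theory maintains separation and defers the other case.

One would expect that case to be a weak identification problem. Population eigenvectors cannot be estimated consistently near a tie (Anderson, 1963; Paindaveine, Remy and Verdebout, 2020), and Wald intervals generally fail near points of non-identification (Dufour, 1997). We show that $\delta^0$ is not subject to this problem.

The reason is that $H$ is a function of the *sample* second moment of the true factors. That matrix fluctuates on the scale $T^{-1/2}$, so it stays about that far from any set where the rotation is singular. The panel reveals its realized value with error of order $(T\lambda_r)^{-1/2}$, which is smaller. Our results are as follows.

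1. Theorem 1 is a delta method at a random point. It needs no bound on derivatives and no condition that the gradient be nonzero.
2. Theorem 2 gives standard normal t-ratios for every linear combination of $\delta^0$ with no condition on eigenvalue gaps, when the factors are exogenous. Without exogeneity, a fixed conservative critical value remains valid. Theorem 3 gives normal t-ratios for the factors themselves.
3. Theorem 4 shows that the random length of the resulting intervals for the coefficients is optimal in the Gaussian model. Corollary 2 shows that no bias correction can rescue conventional standard errors at a tie.

Near a tie, the rotation multiplies any bias by as much as $\sqrt T$. We therefore construct an estimator without the usual biases of order $1/\lambda_r$ and $N/(T\lambda_r)$ or their higher-order counterparts. Under sparse cross-sectional correlation of unknown pattern, it needs only $\alpha_r>0$, $N^{1-\alpha_r}/T\to0$, and $T$ larger than a power of $\log N$. Fan, Yan and Zheng (2024) treat comparably weak factors, but only up to a data-dependent rotation.

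Several ingredients have precedents. That random perturbations avoid singularities is the theme of smoothed analysis (Spielman and Teng, 2004), and Aizenman et al. (2017) prove gap bounds for Gaussian perturbations of matrices. Theorem 1 is close in spirit to the doubling inequalities for algebraic functions of Roytwarf and Yomdin (1997). It contrasts with Kasy (2019), who studies the failure of uniformity at nonrandom points. Our estimator takes weights from a separate time window, as in Fan and Liao (2022). It corrects their length by inner products across subsamples, as in Koltchinskii and Lounici (2016).

Section 2 gives the setting. Section 3 studies the rotation, Section 4 develops inference, and Section 5 proves optimality. Section 6 concludes. Proofs are in the Appendix.

**Notations.** $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the spectral, Frobenius and largest-entry norms, and $\operatorname{sym}(A)=(A+A')/2$. Limits are taken as $N,T\to\infty$ with $r$, $p$ and $h\ge1$ fixed. All parameters and distributions may change with $(N,T)$, but the constant $M$ does not. We write w.p.a.1 for "with probability approaching one".

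## 2 Preliminaries

### 2.1 Factor-augmented regression

Stacking (1) over time gives

$$y=Z^*\delta^*+\epsilon,\qquad X=F^*B^{*\prime}+E,$$

where $Z^*=(F^*,W)$ has rows $z_t^{*\prime}$ and $\delta^*=(\gamma^{*\prime},\beta')'$. The loadings are nonrandom. After an orthogonal change of the factors we may write

$$B^*=U\Omega^{1/2},\qquad U'U=I_r,\qquad \Omega=\operatorname{diag}(\omega_1,\dots,\omega_r),\quad \omega_1\ge\dots\ge\omega_r>0 .$$

The weak factor model of JUY has $\omega_k\asymp N^{\alpha_k}$. Put $S=T^{-1}F^{*\prime}F^*$, $\Sigma_F=\mathbb E f_t^*f_t^{*\prime}$ and $\Sigma_Z=\mathbb E z_t^*z_t^{*\prime}$.

### 2.2 The signal-dependent rotation

Let $\Omega^{1/2}S\Omega^{1/2}=P\Lambda P'$ be a spectral decomposition with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ in decreasing order. When these eigenvalues are positive and distinct, define

$$H=H(S)=\Omega^{1/2}P\Lambda^{-1/2},\qquad\text{so that}\qquad H'SH=I_r,\quad H^{-1}\Omega H^{-1\prime}=\Lambda. \tag{2}$$

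This is the rotation of JUY. We fix the signs by making the entry of largest absolute value in each column positive, taking the first such entry if there are several. Since $HH'=S^{-1}$, the norms of $H$ and $H^{-1}$ do not depend on $\Omega$. The targets are

$$f_t^0=H'f_t^*,\qquad \delta^0=\Phi_H^{-1}\delta^*,\qquad \Phi_H=\operatorname{diag}(H,I_p).$$

As usual, the sign of each estimated factor is taken to agree with that of the corresponding column of $F^0=F^*H$.

### 2.3 Assumptions

**Assumption 1 (Signal strength).** $(N+T)/(T\omega_r)\to0$ and $\|\delta^*\|\le M$.

This is the usual condition for consistent estimation of the loading space. Nothing is assumed about the spacing or the ratios of the eigenvalues.

**Assumption 2 (Idiosyncratic errors).** The process $\{e_t\}$ is independent of $\{z_t^*,\epsilon_t\}$. It is stationary, with mean zero and $\Sigma_e(s)=\mathbb E e_te_{t-s}'$. Write $\Sigma_e=\Sigma_e(0)$.

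(i) $\sum_s\|\Sigma_e(s)\|\le M$ and $\|E\|^2=O_p(N+T)$.

(ii) $\operatorname{Var}(\sum_{t\in I}u'e_te_t'v)\le M|I|$ for all unit vectors $u,v$ and all intervals $I$.

(iii) For some positive integers $L=o(T)$, the $\beta$-mixing coefficient of $\{e_t\}$ at lag $L$ and the sum $\sum_{|s|>L}\|\Sigma_e(s)\|$ tend to zero.

**Assumption 3 (Regressors).** The process $(z_t^*,\epsilon_{t+h})$ is stationary with fourth moments at most $M$. The eigenvalues of $\Sigma_Z$ are at least $1/M$. Each entry of $\sum_{t\in I}z_t^*z_{t-s}^{*\prime}$ has variance at most $M|I|$, for all $s$ and all intervals $I$.

**Assumption 4 (Central limit theorem).** Let

$$\nu_T=\sqrt T\operatorname{vech}(S-\Sigma_F),\qquad \xi_T=T^{-1/2}Z^{*\prime}\epsilon,\qquad \zeta_T=T^{-1/2}F^{*\prime}EU .$$

Then $(\nu_T,\xi_T,\operatorname{vec}\zeta_T)$ converges in distribution to a centered normal vector $(\nu,\xi,\operatorname{vec}\zeta)$. Each of the three blocks has a nonsingular covariance matrix, and $\zeta$ is independent of $(\nu,\xi)$. The last two blocks have covariance matrices

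$$\Sigma_\xi=\operatorname{plim}\frac1T\sum_{|t-s|<h}z_t^*\epsilon_{t+h}\epsilon_{s+h}z_s^{*\prime},\qquad \Sigma_\zeta=\lim\sum_sU'\Sigma_e(s)U\otimes\mathbb E f_t^*f_{t-s}^{*\prime}.$$

The nonsingularity of $\nu$ takes the place of separation. It holds, for example, for i.i.d. Gaussian factors, and it does not involve the loadings. It excludes designs in which $S$ is fixed by construction. It suffices that the limits exist along subsequences, so the results below hold uniformly over any class of models in which every sequence has such a subsequence.

**Assumption 5 (Error covariance estimators).** We have estimators $\hat\Sigma_e(s)$, $|s|\le L$, with $\hat\Sigma_e=\hat\Sigma_e(0)$ symmetric, such that

$$\|\hat\Sigma_e-\Sigma_e\|=o_p\big(\sqrt{\omega_r/T}\big),\qquad \sum_{|s|\le L}\|\hat\Sigma_e(s)-\Sigma_e(s)\|=o_p(1).$$

These estimators may depend on the data in any way. Section 4.4 constructs them under primitive conditions. Our assumptions are weaker than those of JUY on rates and eigenvalues. They are stronger in requiring stationarity, mixing, and independence of the errors from the signal.

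## 3 Rotation Analysis

### 3.1 The delta method at a random point

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities, and a function is semialgebraic if its graph is. Eigenvalues, eigenvectors, matrix inverses and square roots are examples. Functions defined on part of the space are extended by zero.

**Theorem 1.** *Let $g:\mathbb R^d\times\mathbb R^{d'}\to\mathbb R$ be semialgebraic, let $\vartheta_n$ be any nonrandom sequence in $\mathbb R^{d'}$, and put $g_n=g(\cdot,\vartheta_n)$. Suppose that $\nu_n$ converges in distribution to a vector with a Lebesgue density, and that $\hat\nu_n-\nu_n=o_p(1)$. Then $g_n$ is differentiable at $\nu_n$ w.p.a.1, and*

$$\text{(i)}\quad g_n(\hat\nu_n)=\{1+o_p(1)\}\,g_n(\nu_n),$$

$$\text{(ii)}\quad g_n(\hat\nu_n)-g_n(\nu_n)=\sum_{i=1}^d\{1+o_p(1)\}\,\partial_ig_n(\nu_n)\,(\hat\nu_{n,i}-\nu_{n,i}).$$

The errors are relative, so the derivatives may vanish or diverge at different rates. Both main hypotheses are needed. Part (ii) fails for $g(v)=v^2$ at the fixed point $\nu_n=0$, and part (i) fails for $g_n(v)=\sin(nv)$.

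We apply the theorem to functions of $S=\Sigma_F+T^{-1/2}\operatorname{vech}^{-1}(\nu_T)$. The parameter $\vartheta_n$ collects $T$, $\Omega$, $\Sigma_Z$ and any other nonrandom quantities of fixed dimension.

### 3.2 Sensitivity of the rotation

**Corollary 1.** *Under Assumptions 3 and 4, for every sequence $\Omega$, the signal eigenvalues are distinct w.p.a.1, and*

$$\max_{k<r}\frac{\lambda_k}{\lambda_k-\lambda_{k+1}}=O_p(\sqrt T).$$

Fix a nonrandom unit vector $a=(a_\gamma',a_\beta')'$. The sensitivity of $a'\delta^0$ to $S$ is described by the symmetric $r\times r$ matrix $C$ with entries

$$c_{kk}=a_k\gamma_k^0,\qquad c_{kl}=\frac{\lambda_ka_k\gamma_l^0-\lambda_la_l\gamma_k^0}{\lambda_k-\lambda_l}\quad(k\ne l). \tag{3}$$

Define

$$m=\Phi_H^{-1\prime}a,\qquad \kappa=\operatorname{vec}(HCH'\Omega^{-1/2}),\qquad \sigma^2=m'\Sigma_Z^{-1}\Sigma_\xi\Sigma_Z^{-1}m+\kappa'\Sigma_\zeta\kappa . \tag{4}$$

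The first term of $\sigma^2$ is the variance with observed factors. The second is the cost of estimating the rotation. Since $H'\Omega^{-1/2}=\Lambda^{-1/2}P'$, the quantity $\sigma^2$ has the same stochastic order as

$$1+\sum_{k<l}c_{kl}^2/\lambda_l . \tag{5}$$

The rotation therefore matters as soon as a relative gap is of order $\lambda_l^{-1/2}$. For weak factors this can be much wider than $T^{-1/2}$.

## 4 Inference without Eigenvalue Separation

### 4.1 A bias-free estimator

Divide the sample into three consecutive blocks $J_1,J_2,J_3$ of nearly equal length, with indices read modulo 3. Inside $J_j$, choose two intervals $I_j^0$ and $I_j$ of length at least $T/8$. They should be more than $L$ periods apart from each other and from the other blocks.

*Step 1 (Weights).* Let $A_j^0$ contain the $r$ leading orthonormal eigenvectors of $\sum_{t\in I_j^0}x_tx_t'$, and set

$$A_j=\Big(\frac1{|I_j|}\sum_{t\in I_j}x_tx_t'-\hat\Sigma_e\Big)A_j^0 .$$

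*Step 2 (Calibration).* Set

$$\tilde A_1=A_1\big[\operatorname{sym}\{A_1'A_2(A_3'A_2)^{-1}A_3'A_1\}\big]^{-1/2},\qquad \tilde A_j=A_j(\tilde A_1'A_j)^{-1}\quad(j=2,3).$$

*Step 3 (Factors).* For $t\in J_j$ let $q_t=\tilde A_{j+1}'x_t$. Compute the spectral decomposition

$$\frac1T\sum_{j=1}^3\sum_{t\in J_j}\big(q_tq_t'-\tilde A_{j+1}'\hat\Sigma_e\tilde A_{j+1}\big)=\tilde P\tilde\Lambda\tilde P', \tag{6}$$

with decreasing eigenvalues, and set $\tilde f_t=\tilde\Lambda^{-1/2}\tilde P'q_t$.

*Step 4 (Regression).* Let $\tilde Z$ have rows $\tilde z_t'=(\tilde f_t',w_t')$. Let $\tilde\Sigma_Z$ be $T^{-1}\tilde Z'\tilde Z$ with its upper left $r\times r$ block replaced by $I_r$. Set

$$\tilde\delta=\tilde\Sigma_Z^{-1}T^{-1}\tilde Z'y .$$

The proofs show that these operations are well defined w.p.a.1. Every period enters Step 3. This is essential, because near a tie a subsample has a different rotation from the full sample.

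### 4.2 Inference on the coefficients

With residuals $\tilde\epsilon_{t+h}=y_{t+h}-\tilde\delta'\tilde z_t$, the conventional variance estimator is

$$\tilde\Sigma_\delta=\tilde\Sigma_Z^{-1}\Big(\frac1T\sum_{|t-s|<h}\tilde z_t\tilde\epsilon_{t+h}\tilde\epsilon_{s+h}\tilde z_s'\Big)\tilde\Sigma_Z^{-1}.$$

To estimate the rotation term, define

$$\hat\Gamma_f(s)=\frac1T\sum_t\tilde f_t\tilde f_{t-s}',\qquad \hat\Gamma_u(s)=\tilde\Lambda^{-1/2}\tilde P'\tilde A_1'\hat\Sigma_e(s)\tilde A_1\tilde P\tilde\Lambda^{-1/2},$$

$$\hat v(C)=\sum_{|s|\le L}\operatorname{tr}\{C\hat\Gamma_u(s)C\hat\Gamma_f(s)'\}.$$

Let $\tilde C$ be (3) evaluated at $(\tilde\Lambda,\tilde\gamma)$, and put

$$\tilde\sigma^2=a'\tilde\Sigma_\delta a+\hat v(\tilde C),\qquad t_a=\sqrt T\,a'(\tilde\delta-\delta^0)/\tilde\sigma .$$

**Theorem 2.** *Suppose Assumptions 1–5 hold. Then $\tilde\delta-\delta^0=O_p(T^{-1/2}+\omega_r^{-1/2})$ and $\tilde\sigma/\sigma\to_p1$. Moreover:*

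*(i) If $\nu$ and $\xi$ are uncorrelated, then $t_a\to_dN(0,1)$.*

*(ii) Whatever the correlation between $\nu$ and $\xi$, $\limsup\Pr(t_a^2>x)\le\Pr(\chi^2_{r+2}>x)$ for every $x>0$.*

*(iii) Whatever that correlation, $t_a\to_dN(0,1)$ if $a_\gamma=0$. The same holds if $H$ converges in probability to a constant and $\max_{k<r}\lambda_k/(\lambda_k-\lambda_{k+1})=O_p(1)$.*

The condition in (i) expresses exogeneity of the factors. The vectors $\nu_T$ and $\xi_T$ are exactly uncorrelated if $\mathbb E[\epsilon_{t+h}\mid F^*,w_t]=0$, which allows lagged outcomes in $w_t$. The condition has nothing to do with factor estimation. Near a tie $H$ remains random, so its dependence on the score affects even the infeasible regression on $F^0$.

Part (iii) covers the setting of the earlier literature without its restrictions $\alpha_r>1/2$ and $T=O(N^{2\alpha_r})$.

A bound on the gaps alone would not prove the theorem. Suppose $r=2$ and the rotation is estimated with an angular error $\phi$. The induced error in $\gamma_1^0$ is about $\gamma_2^0\phi-\gamma_1^0\phi^2/2$, and the quadratic term could exceed both the linear term and $T^{-1/2}$. Theorem 1 rules out this degeneracy and all similar ones, for any number of nearly tied eigenvalues.

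### 4.3 Inference on the factors

Fix a factor $k$ and a period $t$. Let $\tilde C^{(t,k)}$ be the symmetric matrix with entries

$$c_{kk}=-\tilde f_{t,k},\qquad c_{kl}=c_{lk}=\frac{\tilde\lambda_l\tilde f_{t,l}}{\tilde\lambda_k-\tilde\lambda_l}\quad(l\ne k),$$

and zeros elsewhere.

**Theorem 3.** *Suppose Assumptions 1–5 hold. Suppose also that $(\nu_T,f_t^*)$, $\zeta_T$ and $U'e_t$ converge jointly in distribution to three independent limits, of which the first has a density and the third is $N(0,\lim U'\Sigma_eU)$ and nonsingular. Then*

$$\frac{\tilde f_{t,k}-f_{t,k}^0}{\big\{[\hat\Gamma_u(0)]_{kk}+T^{-1}\hat v(\tilde C^{(t,k)})\big\}^{1/2}}\to_dN(0,1).$$

The first term in braces corresponds to the variance in Bai (2003). At an exact tie the second term has the same order, whatever the relative size of $N$ and $T$.

### 4.4 Estimating the error covariances

Assumption 5 can be met by iterating the thresholding method of Fan, Liao and Mincheva (2013). The idea of iterating is taken from Netrapalli et al. (2014) and Zhang, Cai and Wu (2022).

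Let $\mathcal T_\tau$ set to zero all entries of absolute value at most $\tau$. Write $A=A_1^0$, and for a symmetric matrix $\Sigma$ put

$$K(\Sigma)=\frac1{|I_1|}\sum_{t\in I_1}x_tx_t'-\Sigma,\qquad \hat\Pi(\Sigma)=I_N-K(\Sigma)A\{A'K(\Sigma)A\}^{-1}A' .$$

Starting from $\Sigma^{(0)}=0$, iterate

$$\Sigma^{(i+1)}=\mathcal T_{2^{-i-1}}\big\{\Sigma^{(i)}+\hat\Pi(\Sigma^{(i)})K(\Sigma^{(i)})\big\}.$$

Set $\hat\Sigma_e=\Sigma^{(i)}$ for the first $i$ with $2^{-i}\le T^{-1/2}\log N$. For $s\ne0$, obtain $\hat\Sigma_e(s)$ by applying $\mathcal T_{L^{-2}}$ to the average of $\hat e_t\hat e_{t-s}'$ over $t,t-s\in I_1$, where $\hat e_t=\hat\Pi(\hat\Sigma_e)x_t$.

**Proposition 1.** *Suppose Assumptions 1–3 hold with $L=\lceil\log^2N\rceil$, and that:*

*(a) $e_t=\sum_{s\ge0}\Psi_s\eta_{t-s}$ with $\sum_s\|\Psi_s\|\le M$, where all entries of $\{\eta_t\}$ are independent, standardized and uniformly sub-Gaussian;*

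*(b) every row and column of every $\Sigma_e(s)$ has at most $M$ nonzero entries;*

*(c) $\|B^*\|_{\max}\le M$, $\omega_r\ge N^\alpha/M$ for some $\alpha>0$, and $(\log N)^{10}/T\to0$.*

*Then these estimators satisfy Assumption 5.*

The positions of the nonzero entries need not be known. The loadings may be dense or sparse.

## 5 Efficiency Analysis

### 5.1 A local minimax bound

In the *Gaussian design*, $z_t^*\sim N(0,\Sigma_Z)$, $\epsilon_{t+h}\sim N(0,\sigma_\epsilon^2)$ and $e_t\sim N(0,\sigma_e^2I_N)$. They are independent of each other and over time, with $\Sigma_Z$ positive definite and $\Sigma_Z,\sigma_\epsilon,\sigma_e$ fixed. Assumptions 2–4 then hold, $\nu$ and $\xi$ are uncorrelated, and

$$\Sigma_\xi=\sigma_\epsilon^2\Sigma_Z,\qquad \Sigma_\zeta=\sigma_e^2I_r\otimes\Sigma_F .$$

**Theorem 4.** *Consider the Gaussian design with any sequence of loadings such that $\omega_r\to\infty$. Let $\delta_\circ$ be bounded, and let $\mathcal N_T$ be a ball around it whose radius $\varrho_T$ satisfies $\varrho_T\to0$ and $\sqrt T\varrho_T\to\infty$. Let $\check\theta$ be any estimator based on $(X,W,y)$, possibly using $B^*$, $\Sigma_Z$, $\sigma_\epsilon$ and $\sigma_e$. Then for every $x>0$,*

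$$\limsup\ \inf_{\delta^*\in\mathcal N_T}\Pr\big(\sqrt T\,|\check\theta-a'\delta^0|\le x\sigma\big)\le\Pr(|N(0,1)|\le x).$$

By Theorem 2, $a'\tilde\delta$ attains the bound under Assumptions 1 and 5, for every configuration of the eigenvalues. In particular, no interval whose length is a fixed fraction, less than one, of ours can keep the nominal coverage.

### 5.2 Exact ties

**Corollary 2.** *In the Gaussian design, let $r=2$, $\Sigma_F=I_2$ and $\Omega=\omega I_2$ with $\omega=o(T)$. Suppose Assumptions 1 and 5 hold.*

*(i) There is a scalar $\tau_T$, converging in distribution to Student's $t$ with two degrees of freedom, such that*

$$\sqrt\omega\,(\tilde\gamma-\gamma^0)=\frac{\sigma_e}2\,\tau_T\binom{\gamma_2^0}{-\gamma_1^0}+o_p(1).$$

*(ii) Let $\delta_\circ$ be fixed with $\gamma_\circ\ne0$. For every estimator $\check\theta$ and every sequence $d_T=o(\omega^{-1/2})$,*

$$\inf_{\delta^*\in\mathcal N_T}\Pr(|\check\theta-\gamma_1^0|\le d_T)\to0 .$$

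Part (ii) applies to every interval built from a standard error of order $T^{-1/2}$, whichever bias correction is used for its center.

The results also support the choice of target made by JUY. Consider instead the fully nonrandom target $H(\Sigma_F)^{-1}\gamma^*$. In the design above, replace $\Sigma_F$ by $I_2+T^{-1/2}K$ for a fixed symmetric $K$. Different choices of $K$ give contiguous laws, while the eigenvectors of $\Sigma_F$ are those of $K$. That target therefore has no uniformly consistent estimator, whereas $\gamma^0$ has one by Theorem 2.

## 6 Conclusion

Inference on individual PC factors and their regression coefficients does not need separated eigenvalues when the target is the signal-dependent rotation. Sampling variation in the true factors keeps that rotation regular. What is needed is an accurate removal of bias and a standard error that includes the rotation term.

The results concern one linear combination at a time, and we do not claim that joint Wald ellipsoids are valid near ties. When the regression error feeds back into future factors, our guarantee near ties is conservative. The analysis is asymptotic, and the finite-sample cost of the sample splitting remains to be studied.

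# Appendix

## A Proofs of results in Section 3

We use two standard facts (van den Dries, 1998, Chapters 2 and 7). A set defined from semialgebraic sets by finitely many quantifiers over real variables is semialgebraic. A semialgebraic function on $\mathbb R^d$ is continuously differentiable on a dense open set.

**Proof of Theorem 1.** Choose nonrandom $\varepsilon_n\downarrow0$ such that $\hat\nu_n$ lies w.p.a.1 in the closed ball $\mathcal B_n$ with center $\nu_n$ and radius $\varepsilon_n$.

*Step 1: polynomials.* Let $\pi_n$ be nonzero, nonrandom polynomials on $\mathbb R^d$ of bounded degree, and let $\|\pi_n\|$ be the norm of the coefficient vector. We claim that

$$\log\{|\pi_n(\nu_n)|/\|\pi_n\|\}=O_p(1),\quad\text{and}\quad\pi_n\text{ has no zero in }\mathcal B_n\text{ w.p.a.1.} \tag{A.1}$$

Every subsequence has a further subsequence along which $\pi_n/\|\pi_n\|$ converges locally uniformly to a nonzero polynomial $\pi$. Along it, $\sup_{v\in\mathcal B_n}|\pi_n(v)/\|\pi_n\|-\pi(\nu_n)|=o_p(1)$. The zero set of $\pi$ has Lebesgue measure zero, so the limit law of $\pi(\nu_n)$ has no atom at zero. This proves (A.1).

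*Step 2: equations of bounded degree.* Consider a semialgebraic set in variables $(v,\vartheta)$ whose fiber at $\vartheta$ has empty interior. Take the product of those defining polynomials that are not identically zero in $v$ at this $\vartheta$. Off the zero set of this product, membership of the fiber is locally constant. Hence the fiber lies in the zero set of a nonzero polynomial whose degree is bounded independently of $\vartheta$.

Apply this first to the set where $g(\cdot,\vartheta)$ is not differentiable. By (A.1), $g_n$ is differentiable throughout $\mathcal B_n$ w.p.a.1. Apply it next to the graph of $g$. This gives an integer $D\ge1$ and nonzero polynomials

$$Q_n(v,u)=\sum_{j=0}^D\pi_{nj}(v)u^j$$

of degree at most $D$, with $Q_n(v,g_n(v))=0$ for all $v$.

*Step 3: order of magnitude.* Discard the $\pi_{nj}$ that vanish identically. By (A.1), none of the others has a zero in $\mathcal B_n$ w.p.a.1. Suppose $v\in\mathcal B_n$ and $g_n(v)\ne0$. The terms $\pi_{nj}(v)g_n(v)^j$ are nonzero and sum to zero, so the largest in absolute value is at most $D$ times the second largest. Thus, for some $j\ne k$,

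$$\Big|\log|g_n(v)|-\frac1{j-k}\log\Big|\frac{\pi_{nk}(v)}{\pi_{nj}(v)}\Big|\Big|\le\log D. \tag{A.2}$$

In particular, the nonzero values of $g_n$ on the compact set $\mathcal B_n$ are bounded away from zero. By continuity, $g_n$ either vanishes throughout $\mathcal B_n$ or has a constant nonzero sign there. Only the second case needs further argument. In that case (A.1) and (A.2) show that $\log|g_n(\nu_n)|$ is within $O_p(1)$ of one of the boundedly many nonrandom numbers

$$\ell_{njk}=(j-k)^{-1}\log(\|\pi_{nk}\|/\|\pi_{nj}\|).$$

*Step 4: no level is crossed.* Fix $R>0$ and $\eta\in(0,1)$. There are at most $D$ values of $u$ for which $Q_n(\cdot,u)\equiv0$. We can therefore choose a nonrandom set $\mathcal L_n$ of bounded cardinality with two properties:

- it meets every open interval of length $\eta$ contained in some $[\ell_{njk}-R-1,\ell_{njk}+R+1]$;
- $Q_n(\cdot,\pm e^\ell)\not\equiv0$ for every $\ell\in\mathcal L_n$.

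By (A.1), none of these polynomials has a zero in $\mathcal B_n$ w.p.a.1. The range of $\log|g_n|$ on $\mathcal B_n$ is then an interval that avoids $\mathcal L_n$. If $\log|g_n(\nu_n)|$ is within $R$ of some $\ell_{njk}$, this range lies within $\eta$ of $\log|g_n(\nu_n)|$. Letting $R\to\infty$ and using Step 3, we obtain, for every $\eta\in(0,1)$,

$$\sup_{v\in\mathcal B_n}|g_n(v)-g_n(\nu_n)|\le(e^\eta-1)|g_n(\nu_n)|\quad\text{w.p.a.1.} \tag{A.3}$$

This proves (i). Each partial derivative of $g$ in $v$, extended by zero, is semialgebraic and so also satisfies (A.3). The mean value theorem then gives (ii). ∎

**Proof of Corollary 1.** Take any $\varepsilon_T\downarrow0$, and let $\Lambda_k=\operatorname{diag}(\lambda_1,\dots,\lambda_k,0,\dots,0)$. Put

$$\hat S=S+\varepsilon_TT^{-1/2}\,\Omega^{-1/2}P\Lambda_kP'\Omega^{-1/2}.$$

The matrix $\Omega^{-1/2}P\Lambda_kP'\Omega^{-1/2}$ lies between $0$ and $S$, so $\sqrt T(\hat S-S)=o_p(1)$. Passing from $S$ to $\hat S$ raises $\lambda_k-\lambda_{k+1}$ by exactly $\varepsilon_TT^{-1/2}\lambda_k$. By Theorem 1(i), this increase is at most $\lambda_k-\lambda_{k+1}$ w.p.a.1. Since $\lambda_k>0$ w.p.a.1 and $\varepsilon_T$ may decrease arbitrarily slowly, the result follows. ∎

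Write $\theta(S,\delta)=a'\Phi_{H(S)}^{-1}\delta$, and regard $m$, $\kappa$ and $\sigma$ in (4) as functions of $(S,\delta)$.

**Lemma A.1.** *Suppose Assumptions 3 and 4 hold and $\omega_r\to\infty$. Let $\delta_\circ$ be nonrandom, and let*

$$\sqrt T(\hat S-S)=2\operatorname{sym}(\Upsilon\Omega^{-1/2}),\qquad\Upsilon=O_p(1),\qquad\hat\delta-\delta_\circ=O_p(T^{-1/2}).$$

*Evaluate $m,\kappa,\sigma$ at $(S,\delta_\circ)$ and $\hat m,\hat\kappa,\hat\sigma$ at $(\hat S,\hat\delta)$. Then $H(\hat S)-H(S)=o_p(1)$, $\hat m-m=o_p(1)$, $\hat\kappa-\kappa=o_p(\sigma)$, $\hat\sigma/\sigma\to_p1$, and*

$$\sqrt T\{\theta(\hat S,\hat\delta)-\theta(S,\delta_\circ)\}=m'\sqrt T(\hat\delta-\delta_\circ)+\kappa'\operatorname{vec}\Upsilon+o_p(\sigma).$$

**Proof.** Both $H$ and $H^{-1}$ are $O_p(1)$, so $\sigma$ has the same stochastic order as $1+\|\kappa\|$. Since $\sqrt T(\hat S-S)=o_p(1)$, Theorem 1(i) applies to each entry of $H$, of $m$ and of $\kappa(\cdot,\delta_\circ)$. The function $\kappa$ is linear in $\delta$. Corollary 1 also holds at $\hat S$, by Theorem 1(i), and gives

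$$\kappa(\hat S,\hat\delta-\delta_\circ)=O_p(\sqrt T)\,\omega_r^{-1/2}\,O_p(T^{-1/2})=o_p(1).$$

This proves the first four claims.

To find the derivative, write $dH=HK$ and $\mathcal E=H'(dS)H$. Differentiating (2) gives $K+K'+\mathcal E=0$, and $K_{kl}\lambda_l+\lambda_kK_{lk}=0$ for $k\ne l$. Hence

$$K_{kk}=-\mathcal E_{kk}/2,\qquad K_{kl}=\lambda_k\mathcal E_{kl}/(\lambda_l-\lambda_k). \tag{A.4}$$

It follows that

$$d\theta=-a_\gamma'KH^{-1}\gamma_\circ=\tfrac12\operatorname{tr}(C\mathcal E)=\tfrac12\operatorname{tr}(HCH'\,dS).$$

Theorem 1(ii) now yields

$$\sqrt T\{\theta(\hat S,\delta_\circ)-\theta(S,\delta_\circ)\}=\sum_{k,l}\{1+o_p(1)\}(HCH')_{kl}\,\omega_l^{-1/2}\Upsilon_{kl}=\kappa'\operatorname{vec}\Upsilon+o_p(\|\kappa\|).$$

Finally, $\theta(\hat S,\hat\delta)-\theta(\hat S,\delta_\circ)=\hat m'(\hat\delta-\delta_\circ)$. ∎

## B Proofs of results in Section 4

The joint law of the errors on $k$ intervals more than $L$ periods apart is within $k-1$ times the mixing coefficient of the product law, in total variation (Yu, 1994). In bounding a statistic that involves only boundedly many such intervals, we may therefore treat them as independent. All independence statements below are conditional on $(Z^*,\epsilon)$. We never use independence for $\hat\Sigma_e$.

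A subscript $I$ selects the rows in the interval $I$. Put $\Delta_I=|I|^{-1}E_I'E_I-\Sigma_e$. If $Q_1$ and $Q_2$ are independent of $E_I$, Assumption 2, applied column by column, gives

$$\|Q_1'E_IQ_2\|_F=O_p(\|Q_1\|_F\|Q_2\|_F),\qquad\|Q_1'\Delta_IQ_2\|_F=O_p(|I|^{-1/2}\|Q_1\|_F\|Q_2\|_F). \tag{B.1}$$

**Lemma B.1.** *Suppose Assumptions 1–3 and 5 hold. There is a random orthogonal matrix $O$ such that*

$$q_t^*=\Omega^{-1/2}Oq_t\qquad\text{and}\qquad\hat S=\Omega^{-1/2}O\tilde P\tilde\Lambda\tilde P'O'\Omega^{-1/2}$$

*satisfy the following.*

*(i) $\sqrt T(\hat S-S)=2\operatorname{sym}[\{\zeta_T+o_p(1)\}\Omega^{-1/2}]$.*

*(ii) $T^{-1}\sum_t(q_t^*-f_t^*)(w_t',y_{t+h})=o_p(T^{-1/2})$ and $T^{-1}\sum_t\|q_t^*-f_t^*\|^4=o_p(1)$.*

*(iii) $\|\tilde A_1O'-U\|=o_p(1)$, and $q_t^*-f_t^*=\Omega^{-1/2}\{U'e_t+o_p(1)\}$ for each $t$.*

**Proof.** *Step 1: the weights.* Fix $j$ and omit it from the notation. We have

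$$\|X_{I^0}(I_N-A^0A^{0\prime})\|\le\|E\|,$$

because the left side is the $(r+1)$th singular value of $X_{I^0}$. Hence $\|F^*_{I^0}\Omega^{1/2}U'(I_N-A^0A^{0\prime})\|\le2\|E\|$. Assumptions 1–3 then give $\|U'(I_N-A^0A^{0\prime})\|=o_p(1)$. Thus $\bar A=A^0(U'A^0)^{-1}$ satisfies $U'\bar A=I_r$ and $\|\bar A\|\le2$ w.p.a.1.

Let $n=|I|$ and $K=n^{-1}X_I'X_I-\hat\Sigma_e$. Expanding,

$$K\bar A\Omega^{-1/2}=B^*\big(n^{-1}F_I^{*\prime}F_I^*+n^{-1}F_I^{*\prime}E_I\bar A\Omega^{-1/2}\big)+V+V^D, \tag{B.2}$$

where

$$V=n^{-1}E_I'F_I^*+\Delta_I\bar A\Omega^{-1/2},\qquad V^D=-(\hat\Sigma_e-\Sigma_e)\bar A\Omega^{-1/2}.$$

Assumption 5 gives $\|V^D\|_F=o_p(T^{-1/2})$. By (B.1), for every $Q$ independent of $E_I$,

$$\|Q'V\|_F=O_p(T^{-1/2}\|Q\|_F). \tag{B.3}$$

In particular, $U'V=O_p(T^{-1/2})$ and $\|V\|_F=O_p(\sqrt{N/T})$. Therefore $U'K\bar A\Omega^{-1/2}=\Omega^{1/2}R$ with $R=\Sigma_F+o_p(1)$. Writing $M_U=I_N-UU'$, we obtain

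$$\check A:=A(U'A)^{-1}=U+M_U(V+V^D)R^{-1}\Omega^{-1/2}. \tag{B.4}$$

*Step 2: calibration.* Let $\mathcal G$ be the class of matrix sequences $I_r+\Omega^{-1/2}\Xi\Omega^{-1/2}$ with $\Xi=o_p(\sqrt{\omega_r/T})$. Since $\Omega^{-1}\Xi=o_p(1)$, this class is closed under products, transposes and symmetrization. By power series expansion, it is also closed under inverses, and under inverse square roots of its symmetric members.

For $j\ne k$, (B.3) with $Q=M_UV_k$ gives $V_k'M_UV_j=O_p(\sqrt N/T)$. The corresponding terms that contain $V_j^D$ or $V_k^D$ are no larger, by the Cauchy–Schwarz inequality. Assumption 1 gives $\sqrt N/T=o(\sqrt{\omega_r/T})$, so $\check A_k'\check A_j\in\mathcal G$.

The matrix in square brackets in Step 2 of the estimator therefore equals $Q'GQ$, where $Q=U'A_1$ and $G\in\mathcal G$ is symmetric. The matrix $O=G^{1/2}Q(Q'GQ)^{-1/2}$ is orthogonal, and $\tilde A_1=\check A_1G^{-1/2}O$. Substituting this into the definitions of $\tilde A_2$ and $\tilde A_3$ shows that

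$$\tilde A_j=\check A_jG_jO,\qquad G_j\in\mathcal G,\qquad j=1,2,3.$$

Consequently, for $t\in J_{j-1}$,

$$q_t^*=(I_r+\Omega^{-1/2}R_j^\circ)\,(f_t^*+\Omega^{-1/2}\check A_j'e_t),\qquad R_j^\circ=o_p(T^{-1/2}), \tag{B.5}$$

where $I_r+\Omega^{-1/2}R_j^\circ=\Omega^{-1/2}G_j'\Omega^{1/2}$.

*Step 3: moments on another block.* Let $J=J_{j-1}$. By (B.4), $\check A_j=U+YR_1+Y^D$, where:

- $Y=\omega_r^{-1/2}M_UV_j$ is independent of $E_J$, and $\|Y\|_F=o_p(1)$;
- $R_1$ is $r\times r$ and $O_p(1)$;
- $\|Y^D\|_F=o_p\{(T\omega_r)^{-1/2}\}$, so that $\|EY^D\|_F=o_p(1)$ by Assumptions 1 and 2(i).

We bound the terms in $U$ and $Y$ by (B.1), and those in $Y^D$ by the Cauchy–Schwarz inequality. This gives

$$(Z_J^*,y_J)'E_J(\check A_j-U)=o_p(\sqrt T),\qquad\check A_j'\Delta_J\check A_j=O_p(T^{-1/2}), \tag{B.6}$$

and $(\check A_j-U)'e_t=o_p(1)$ for each $t\in J$. Assumption 2 with $|I|=1$ bounds $\mathbb E(u'e_t)^4$ over unit vectors $u$, so also $\sum_{t\in J}\|\check A_j'e_t\|^4=O_p(T)$. Parts (ii) and (iii) follow from these bounds, (B.1), (B.5) and $\omega_r\to\infty$.

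For (i), first ignore the leading factor in (B.5). The contribution of block $J$ to $\hat S$ is then

$$\frac{F_J^{*\prime}F_J^*}T+2\operatorname{sym}\Big(\frac{F_J^{*\prime}E_J\check A_j}T\,\Omega^{-1/2}\Big)+\frac{|J|}T\,\Omega^{-1/2}\check A_j'(\Delta_J+\Sigma_e-\hat\Sigma_e)\check A_j\Omega^{-1/2}.$$

Call a term negligible if it has the form $\operatorname{sym}\{o_p(T^{-1/2})\,\Omega^{-1/2}\}$. By (B.6), replacing $\check A_j$ by $U$ in the second term causes a negligible error. The third term is negligible by (B.6) and Assumption 5. The displayed matrix is $O_p(1)$, so restoring the leading factor of (B.5) on both sides adds another negligible term. Summing over the three blocks proves (i). ∎

**Proof of Theorem 2.** *Expansion.* The matrix in (6) equals $O'\Omega^{1/2}\hat S\Omega^{1/2}O$. Put $\tilde H=H(\hat S)$. Up to column signs,

$$\tilde\Lambda=\Lambda(\hat S),\qquad\tilde P\tilde\Lambda^{-1/2}=O'\Omega^{-1/2}\tilde H,\qquad\tilde f_t=\tilde H'q_t^*. \tag{B.7}$$

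Lemmas A.1 and B.1 give $\tilde H-H=o_p(1)$, so these are the aligned signs w.p.a.1.

Let $\hat z_t=(q_t^{*\prime},w_t')'$. Let $\hat\Sigma_Z$ be $T^{-1}\sum_t\hat z_t\hat z_t'$ with its upper left block replaced by $\hat S$, and let $\hat\delta=\hat\Sigma_Z^{-1}T^{-1}\sum_t\hat z_ty_{t+h}$. Since $\tilde H'\hat S\tilde H=I_r$, we have $\tilde\Sigma_Z=\Phi_{\tilde H}'\hat\Sigma_Z\Phi_{\tilde H}$ and $\tilde\delta=\Phi_{\tilde H}^{-1}\hat\delta$.

By Lemma B.1, the moments defining $\hat\delta$ differ from $Z^{*\prime}Z^*/T$ and $Z^{*\prime}y/T$ by $o_p(T^{-1/2})$. Thus $\sqrt T(\hat\delta-\delta^*)=\Sigma_Z^{-1}\xi_T+o_p(1)$, and Lemma A.1 gives

$$\sqrt T\,a'(\tilde\delta-\delta^0)=m'\Sigma_Z^{-1}\xi_T+\kappa'\operatorname{vec}\zeta_T+o_p(\sigma). \tag{B.8}$$

By Corollary 1 and (5), $\sigma=O_p(1+\sqrt{T/\omega_r})$. This gives the stated rate.

*Studentization.* Lemma B.1(ii) and the fourth moment bounds give

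$$T^{-1}\sum_t\|\hat z_t\tilde\epsilon_{t+h}-z_t^*\epsilon_{t+h}\|^2=o_p(1).$$

Hence $a'\tilde\Sigma_\delta a=\hat m'\{\Sigma_Z^{-1}\Sigma_\xi\Sigma_Z^{-1}+o_p(1)\}\hat m$. By (B.7), $\hat v(\tilde C)=\hat\kappa'\hat\Sigma_\zeta\hat\kappa$, where

$$\hat\Sigma_\zeta=\sum_{|s|\le L}O\tilde A_1'\hat\Sigma_e(s)\tilde A_1O'\otimes\frac1T\sum_tq_t^*q_{t-s}^{*\prime}.$$

The second factors are $O_p(1)$ uniformly in $s$. By Assumption 5, Assumption 2(i) and Lemma B.1, we may replace $\hat\Sigma_e(s)$, $\tilde A_1O'$ and $q_t^*$ by $\Sigma_e(s)$, $U$ and $f_t^*$ with total error $o_p(1)$. Replacing the sample autocovariances of $f_t^*$ by $\mathbb Ef_t^*f_{t-s}^{*\prime}$ then causes an error whose expected norm is $O(T^{-1/2}+L/T)$. The lags beyond $L$ contribute $o(1)$. Thus $\hat\Sigma_\zeta\to_p\Sigma_\zeta$, and Lemma A.1 gives $\tilde\sigma/\sigma\to_p1$.

*Limit law.* Up to $o_p(1)$, $t_a$ equals $(m'\Sigma_Z^{-1}\xi_T+\kappa'\operatorname{vec}\zeta_T)/\sigma$. This is a function of $(\nu_T,\xi_T,\zeta_T)$ alone. By the Skorokhod representation, we may assume that this triple converges almost surely to $(\nu,\xi,\zeta)$. Theorem 1(i) then allows us to evaluate every entry of $m$ and $\kappa$ at $\nu$ instead of $\nu_T$. The statistic becomes

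$$u_1'\Sigma_\xi^{-1/2}\xi+u_2'\Sigma_\zeta^{-1/2}\operatorname{vec}\zeta+o_p(1), \tag{B.9}$$

where $u_1=\Sigma_\xi^{1/2}\Sigma_Z^{-1}m/\sigma$ and $u_2=\Sigma_\zeta^{1/2}\kappa/\sigma$. These vectors depend only on $\nu$ and $(N,T)$, and $\|u_1\|^2+\|u_2\|^2=1$ w.p.a.1.

Under (i), $\nu$, $\xi$ and $\zeta$ are independent. Given $\nu$, the leading term of (B.9) is exactly standard normal.

For (ii), $u_1$ lies in a nonrandom subspace of dimension at most $r+1$, because the last $p$ entries of $m$ equal $a_\beta$. The second term of (B.9) is $\|u_2\|$ times a standard normal variable independent of $(\nu,\xi)$. By the Cauchy–Schwarz inequality, the square of the leading term is at most a chi-squared variable with no more than $r+2$ degrees of freedom.

Under (iii), $\kappa=o_p(1)$ and $m$ is within $o_p(1)$ of a nonrandom vector. The claim follows directly from (B.8). ∎

**Proof of Theorem 3.** Let $h_k(S)$ be the $k$th column of $H(S)$. By (B.7), $\tilde f_{t,k}=h_k(\hat S)'q_t^*$, while $f_{t,k}^0=h_k(S)'f_t^*$. Apply Theorem 1 to the function $h_k(S)'f$ at the random point $(\nu_T,f_t^*)$.

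By (A.4), the differential in $S$ is $\frac12\operatorname{tr}(HC^{(t,k)}H'\,dS)$, where $C^{(t,k)}$ is the matrix of Section 4.3 evaluated at $(\Lambda,f_t^0)$. Put $b=\Omega^{-1/2}h_k(S)$ and $\kappa_t=T^{-1/2}\operatorname{vec}(HC^{(t,k)}H'\Omega^{-1/2})$. Theorem 1(ii) and Lemma B.1 give

$$\tilde f_{t,k}-f_{t,k}^0=b'U'e_t+\kappa_t'\operatorname{vec}\zeta_T+o_p(\|b\|+\|\kappa_t\|).$$

By Theorem 1(i), (B.7) and $\hat\Sigma_\zeta\to_p\Sigma_\zeta$, the squared standard error equals

$$\{1+o_p(1)\}\,(b'U'\Sigma_eUb+\kappa_t'\Sigma_\zeta\kappa_t).$$

The argument for (B.9), conditioning on the limit of $(\nu_T,f_t^*)$, completes the proof. ∎

**Proof of Proposition 1.** Use $\bar A$, $V$ and $I=I_1$ from Step 1 of Lemma B.1; their definitions do not involve $\hat\Sigma_e$. Let $\tau=T^{-1/2}\log N$, and let $\mu=O(N^{-\alpha/2})$ be the largest row norm of $U$. Put $\Pi=I_N-U\bar A'$. Then $\Pi B^*=0$, and each row of $\Pi$ is within $2\mu$ of the corresponding coordinate vector w.p.a.1.

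For unit vectors $u,v$, the sum $\sum_tu'e_te_{t-s}'v$ is a quadratic form $\eta'Q\eta$ in the innovations, with $\|Q\|=O(1)$ and $\|Q\|_F^2=O(T)$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that

$$\Pr(|\eta'Q\eta-\mathbb E\eta'Q\eta|>x)\le2\exp\{-c\min(x^2/\|Q\|_F^2,\;x/\|Q\|)\}.$$

Condition on $\bar A$ and $F^*$. This inequality, the sub-Gaussian tail bound for linear forms and a union bound show that two sets of entries are uniformly $O_p(\sqrt{\log N/T})=o_p(\tau)$. They are the entries of $\Pi V$, and the deviations of the sample autocovariances of $\Pi e_t$ from $\Pi\Sigma_e(s)\Pi'$ for $|s|\le L$.

Let $\Sigma=\Sigma_e+D$ be symmetric with $d=\|D\|\le2M$, and write $K=K(\Sigma)$ and $\hat\Pi=\hat\Pi(\Sigma)$. All stochastic orders below are uniform in $D$. We have

$$R_2:=\Omega^{-1/2}\bar A'K\bar A\Omega^{-1/2}=\Sigma_F+o_p(1).$$

By (B.2), the matrix $Y:=\Pi K\bar A\Omega^{-1/2}=\Pi V-\Pi D\bar A\Omega^{-1/2}$ has rows that are uniformly $o_p(\tau+d)$. The symmetric matrix $\hat\Pi K$ is annihilated by $\bar A$, so it equals $\Pi(\hat\Pi K)\Pi'$. Hence

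$$\Sigma+\hat\Pi K-\Sigma_e=(D-\Pi D\Pi')+\Pi\Delta_I\Pi'-YR_2^{-1}Y'.$$

The entries of the first term are $O_p(\mu d)$. Therefore

$$\|\Sigma+\hat\Pi K-\Sigma_e\|_{\max}\le\varepsilon_T(\tau+d), \tag{B.10}$$

where $\varepsilon_T=o_p(1)$ does not depend on $D$.

We show by induction that $\|\Sigma^{(i)}-\Sigma_e\|\le2M2^{-i}$ up to the stopping index, on the event $\varepsilon_T(1+2M)\le1/2$. The claim holds for $i=0$. Before stopping, $\tau<2^{-i}$, so the error in (B.10) is at most $2^{-i-1}$. Thresholding at that level keeps every true zero at zero, and leaves errors of at most $2^{-i}$ elsewhere. By (b), the spectral error is at most $M2^{-i}$, which completes the induction. Thus $\|\hat\Sigma_e-\Sigma_e\|=O_p(\tau)=o_p(\sqrt{\omega_r/T})$.

Finally, at $\Sigma=\hat\Sigma_e$ the identity $\hat\Pi=\Pi\hat\Pi$ gives

$$\hat e_t=\Pi e_t-YR_2^{-1}\Omega^{-1/2}\bar A'x_t .$$

The coordinates of the last term have root mean square uniformly $o_p(\tau)$. The sample autocovariances of $\hat e_t$ are therefore within $O_p(\tau+\mu)=o_p(L^{-2})$ of $\Sigma_e(s)$, uniformly over entries and lags. After thresholding, (b) bounds each spectral error by $2ML^{-2}$ w.p.a.1. The sum over $|s|\le L$ is $O_p(L^{-1}+\tau)=o_p(1)$. ∎

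## C Proofs of results in Section 5

**Proof of Theorem 4.** Fix $c>0$ and draw $\delta^*\sim N(\delta_\circ,\,c\sigma_\epsilon^2\Sigma_Z^{-1}/T)$, independently of $(Z^*,E,\epsilon)$. This prior gives mass $1-o(1)$ to $\mathcal N_T$, so it suffices to bound the average probability. We reveal additional information under which the posterior is explicit.

Gaussian conditioning on $(X,W)$ gives $F^*=\bar F+\Xi R$. Here $\bar F$ is the conditional mean, $\Xi$ is a $T\times r$ standard normal matrix independent of $(X,W)$, and

$$R'R=\{\operatorname{Var}(f_t^*\mid w_t)^{-1}+\Omega/\sigma_e^2\}^{-1}.$$

We may take $R=\sigma_e\{I_r+o(1)\}\Omega^{-1/2}$. In particular, $\bar F'\bar F/T\to_p\Sigma_F$. Let $\mathcal P$ be the projection on the columns of $\bar F$, and define

$$F^\dagger=\bar F+(I_T-\mathcal P)\Xi R,\qquad y^\dagger=F^\dagger\gamma^*+W\beta+\epsilon .$$

Then $\|F^*-F^\dagger\|_F=\|\mathcal P\Xi R\|_F=o_p(1)$. Given $(F^*,X,W,\delta^*)$, the vectors $y$ and $y^\dagger$ are normal with covariance $\sigma_\epsilon^2I_T$, and their means are $o_p(1)$ apart. Replacing $y$ by $y^\dagger$ in $\check\theta$ therefore changes the probability by $o(1)$.

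Let $\mathcal D$ be the $\sigma$-field generated by $(X,W,F^\dagger,y^\dagger)$, and let $S^\dagger=F^{\dagger\prime}F^\dagger/T$. The $r\times r$ matrix $(\bar F'\bar F)^{-1/2}\bar F'\Xi$ is standard normal and independent of $(\mathcal D,\delta^*)$. Moreover,

$$T(S-S^\dagger)=2\operatorname{sym}(\bar F'\Xi R)+R'\Xi'\mathcal P\Xi R .$$

Given $\mathcal D$, the vector $\delta^*$ is normal with some mean $\bar\delta$ and covariance $\sigma_\epsilon^2(Z^{\dagger\prime}Z^\dagger+T\Sigma_Z/c)^{-1}$, where $Z^\dagger=(F^\dagger,W)$. Put $\varpi=\sqrt{c/(1+c)}$. It follows that

$$\sqrt T(S-S^\dagger)=2\operatorname{sym}[\{\zeta^\dagger+o_p(1)\}\Omega^{-1/2}],\qquad\sqrt T(\delta^*-\bar\delta)=\varpi\,\Sigma_Z^{-1}\xi^\dagger+o_p(1),$$

where $\operatorname{vec}\zeta^\dagger\sim N(0,\Sigma_\zeta)$ and $\xi^\dagger\sim N(0,\Sigma_\xi)$ are independent of each other and of $\mathcal D$.

Apply Lemma A.1 with base point $\delta_\circ$ to $(S,\delta^*)$ and to $(S^\dagger,\bar\delta)$, and subtract. Let $m^\dagger,\kappa^\dagger,\sigma^\dagger$ be evaluated at $(S^\dagger,\bar\delta)$. These are $\mathcal D$-measurable, $\sigma^\dagger/\sigma\to_p1$, and

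$$\sqrt T\{a'\delta^0-\theta(S^\dagger,\bar\delta)\}=\varpi\,m^{\dagger\prime}\Sigma_Z^{-1}\xi^\dagger+\kappa^{\dagger\prime}\operatorname{vec}\zeta^\dagger+o_p(\sigma^\dagger).$$

Given $\mathcal D$, the leading term is normal with standard deviation at least $\varpi\sigma^\dagger$. The estimator is $\mathcal D$-measurable. Among intervals of a given length, a normal law puts most mass on the one centered at its mean. The limit superior of the average probability is thus at most $\Pr(|N(0,1)|\le x/\varpi)$. Let $c\to\infty$. ∎

**Proof of Corollary 2.** The limit of $\sqrt T(S-I_2)$ has independent entries on and above the diagonal, with variance 2 on the diagonal and 1 off it. Hence

$$g_T:=\sqrt T\,\frac{\lambda_1-\lambda_2}\omega=\sqrt T\,\{(S_{11}-S_{22})^2+4S_{12}^2\}^{1/2}\to_d2\sqrt{\chi_2^2}.$$

Also $\lambda_k/\omega\to_p1$ and $H=P+o_p(1)$. Given $F^*$, the matrix $Q=H'\zeta_TP$ has independent $N(0,\sigma_e^2)$ entries.

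Apply (B.8) with $a$ equal to each of the first two coordinate vectors. Since $\sigma=O_p(\sqrt{T/\omega})$ and $\omega=o(T)$, we obtain

$$\sqrt\omega\,(\tilde\gamma-\gamma^0)=\frac{Q_{12}+Q_{21}}{g_T}\binom{\gamma_2^0}{-\gamma_1^0}+o_p(1).$$

The numerator is $N(0,2\sigma_e^2)$ and independent of $g_T$. This proves (i) with $\tau_T=2(Q_{12}+Q_{21})/(\sigma_eg_T)$.

For (ii), let $a$ be the first coordinate vector. The eigenvectors of the Wishart matrix $S$ are uniformly distributed up to sign. Hence $1/|\gamma_2^0|=O_p(1)$ uniformly over $\mathcal N_T$. By (3) and (5), $\sqrt{T/\omega}/\sigma=O_p(1)$ uniformly as well. For every $x>0$ it follows that

$$\sup_{\delta^*\in\mathcal N_T}\Pr(\sqrt T\,d_T>x\sigma)\to0 .$$

Theorem 4 then bounds the limit superior of the infimum in (ii) by $\Pr(|N(0,1)|\le x)$. Let $x\downarrow0$. ∎
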